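# Concentration of Measure from the Poincaré Inequality without Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Soudjani and Majumdar approximate chance constraints by constraints on averages, with a margin set by a concentration inequality. Their general concentration theorem states that, under a Poincaré inequality with constant $C$, a $\rho$-Lipschitz function deviates from its mean by more than $t$ with probability at most $6.8\exp(-t\sqrt{2/C}/\rho)$. We prove this theorem under the same hypotheses, with $6.5$ in place of $6.8$. The proof applies the Poincaré inequality to two functions and the Cauchy–Schwarz inequality once. It avoids both the infinite product of the classical argument and the product space of the symmetrization argument. We also prove the accompanying scenario guarantee for a fixed decision under bounded variance, and show that the stated sample size can fail for a decision optimized on the same samples.

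**Keywords:** Concentration of Measure, Poincaré Inequality, Exponential Integrability, Chance-Constrained Optimization, Scenario Program

## 1. INTRODUCTION

A chance-constrained program (CCP) seeks the cheapest decision that meets a random constraint with prescribed probability. Such a probability is usually harder to handle than an expectation. Soudjani and Majumdar (2018), cited below as SM, require instead that the expected constraint hold with a margin. They then estimate the expectation from samples, which gives a scenario program (SP).

Their method has a sampling part (SM, Theorem 6) and a concentration part, which supplies the margin. SM print no proofs and do not label any theorem as the main one. The sampling part is a direct use of Chebyshev's inequality; we prove it for completeness and claim no simplification there. Our main target is their general concentration result (SM, Theorem 16), which derives an explicit exponential tail for Lipschitz functions from a Poincaré inequality. Their refinement for the exponential measure (SM, Theorem 18) is not treated.

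Exponential concentration under a Poincaré inequality goes back to Gromov and Milman (1983). The standard proof (Aida and Stroock (1994); Bobkov and Ledoux (1997)) compares the Laplace transform at $\lambda$ and at $\lambda/2$, iterates, and estimates an infinite product. It is still the proof used in recent work (Peter (2026)). A second argument applies the Poincaré inequality to the hyperbolic sine of the difference of two independent copies. It appears in Huang and Tropp (2021), who credit a similar scalar argument to Bobkov and Ledoux (1997, Section 4). It needs no iteration, but the second copy doubles the energy, and the resulting bound becomes infinite exactly at the rate claimed by SM.

We borrow the hyperbolic sine from this second argument and drop the second copy. The copy serves to make the mean of the test function vanish. We observe that for a centered $u$ the mean of $\sinh u$ is already small enough to be absorbed, because

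$$|\sinh u-u|\le \tfrac13|u|\,|\sinh u|.$$

The theorem then reduces to one linear inequality in one unknown. We have not found this step in the literature.

Section 2 fixes the notation, and Section 3 covers the passage from CCP to SP. Section 4 contains the new proof and can be read on its own. Section 5 compares it with the earlier proofs.

## 2. PRELIMINARIES: CHANCE CONSTRAINTS

Let $\delta$ be a random vector in $\mathbb R^p$, let $\mathcal X\subset\mathbb R^n$ be compact, and let $\epsilon\in(0,1)$. Given a cost $J$ and a constraint function $g$ that is measurable in $\delta$, consider

$$\mathrm{CCP}:\quad \min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad \mathbb P\big(g(x,\delta)\le0\big)\ge1-\epsilon. \tag{1}$$

Write $m(x):=\mathbb E\,g(x,\delta)$. We use the following two hypotheses from SM.

**Assumption 1.** (Concentration). There is a decreasing function $h:[0,\infty)\to[0,1]$ with

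$$\mathbb P\big(|g(x,\delta)-m(x)|>t\big)\le h(t),\qquad x\in\mathcal X,\ t\ge0.$$

**Assumption 2.** (Variance). $\mathsf{Var}\,g(x,\delta)\le M_v$ for all $x\in\mathcal X$.

The margin $\tau\ge0$ is a number with $h(\tau)\le\epsilon$, written $h^{-1}(\epsilon)$ in SM.

## 3. FROM CHANCE CONSTRAINTS TO SCENARIOS

For $\beta\ge0$, the program with an expectation constraint is

$$\mathrm{ECP}(\beta):\quad \min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad m(x)+\beta+\tau\le0. \tag{2}$$

**Proposition 3.** (SM, Proposition 4). Under Assumption 1, every feasible point of $\mathrm{ECP}(\beta)$ is feasible for CCP.

*Proof.* At such a point $m(x)\le-\tau$. Hence $g(x,\delta)>0$ forces $g(x,\delta)-m(x)>\tau$, which has probability at most $h(\tau)\le\epsilon$. ∎

Take independent copies $\delta^1,\dots,\delta^N$ of $\delta$ and put $m_N(x):=\frac1N\sum_i g(x,\delta^i)$. For $\gamma\ge0$, the scenario program of SM, with its slack variables eliminated, is

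$$\mathrm{SP}(\gamma):\quad \min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad m_N(x)+\gamma+\tau\le0. \tag{3}$$

**Theorem 4.** Let Assumption 2 hold, and fix $x\in\mathcal X$ before the samples are drawn.

1. (SM, Theorem 6). If $x$ is feasible for $\mathrm{ECP}(\beta)$ and $\beta>\gamma\ge0$, then $x$ is feasible for $\mathrm{SP}(\gamma)$ with probability at least $1-M_v/[N(\beta-\gamma)^2]$.
2. If Assumption 1 holds, $x$ is infeasible for CCP, and $\gamma>0$, then $x$ is feasible for $\mathrm{SP}(\gamma)$ with probability at most $M_v/(N\gamma^2)$.

*Proof.* The variable $m_N(x)$ has mean $m(x)$ and variance at most $M_v/N$. In part 1, violating (3) forces $m_N(x)-m(x)>\beta-\gamma$. In part 2, Proposition 3 gives $m(x)+\tau>0$, so satisfying (3) forces $m_N(x)-m(x)<-\gamma$. Chebyshev's inequality gives both bounds. ∎

Proposition 12 of SM asserts more. Under Assumptions 1 and 2, and provided (3) is always feasible, it claims that $N\ge M_v/(\alpha\gamma^2)$ samples make the *optimizer* of (3) feasible for CCP with confidence $1-\alpha$. This is false as stated, even for linear cost and constraint functions.

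**Example 5.** Let $\delta$ be standard Gaussian in $\mathbb R^p$, and let $\epsilon<1/2$ and $\gamma>0$. For $x=(a,z)\in\mathbb R^p\times\mathbb R$, set

$$J(x)=-z,\qquad g(x,\delta)=z-\langle a,\delta\rangle,\qquad \mathcal X=\{\|a\|_2\le1,\ -\gamma-\tau\le z\le0\}.$$

Each $g(x,\delta)$ is Gaussian with variance at most $1$. So both assumptions hold with $M_v=1$ and $h(t)=\min\{1,2e^{-t^2/2}\}$, and $\tau$ can be chosen independently of $p$. The point $(0,-\gamma-\tau)$ is feasible for (3) for all samples.

Let $\bar\delta$ be the sample mean. If $\|\bar\delta\|_2\ge\gamma+\tau$, then $(\bar\delta/\|\bar\delta\|_2,0)$ is feasible for (3). Every optimizer then has $z=0$ and $a\ne0$, so its violation probability is $1/2>\epsilon$. Since $N\|\bar\delta\|_2^2$ is chi-squared with $p$ degrees of freedom, for any fixed $N$ this happens with probability tending to $1$ as $p\to\infty$.

By part 2 of Theorem 4, the same sample size does suffice to *test* a candidate on fresh samples: an infeasible candidate passes with probability at most $\alpha$. For convergence rates and validation of sampled expectation constraints, see Wang and Ahmed (2008).

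## 4. CONCENTRATION FROM THE POINCARÉ INEQUALITY

Let $\mu$ be a Borel probability measure on a metric space $(Y,d)$, with expectation $\mathbb E$. For $f:Y\to\mathbb R$ put

$$|\nabla f|(y):=\limsup_{y'\to y}\frac{|f(y')-f(y)|}{d(y',y)},$$

with the value $0$ at isolated points.

**Definition 6.** The measure $\mu$ satisfies the *Poincaré inequality* with constant $C>0$ if every Lipschitz function $f$ lies in $L^2(\mu)$ and obeys

$$\mathbb E f^2-(\mathbb Ef)^2\le C\,\mathbb E|\nabla f|^2. \tag{4}$$

The following is Theorem 16 of SM, with $6.8$ lowered to $6.5$.

**Theorem 7.** Let $\mu$ satisfy the Poincaré inequality with constant $C$. Let $f$ be $\rho$-Lipschitz with $\rho>0$, and put $\lambda_0:=\frac1\rho\sqrt{2/C}$. Then

$$\mathbb E\,e^{\lambda_0|f-\mathbb Ef|}\le6.5, \tag{5}$$

and consequently

$$\mu\big(|f-\mathbb Ef|>t\big)\le6.5\,e^{-\lambda_0t},\qquad t>0. \tag{6}$$

*Proof.* For $s\ge0$,

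$$0\le\sinh s-s\le\frac s3(\cosh s-1)\le\frac s3\sinh s. \tag{7}$$

The middle inequality holds term by term in the power series, since $(2k+1)!\ge3\,(2k)!$ for $k\ge1$. The last one follows from $\cosh s-\sinh s=e^{-s}\le1$.

Suppose first that $f$ is bounded, and set

$$u:=\tfrac12\lambda_0(f-\mathbb Ef),\qquad S:=\mathbb E\sinh^2u<\infty.$$

Then $\mathbb Eu=0$ and $C|\nabla u|^2\le\frac12$, so (4) gives $\mathbb Eu^2\le\frac12$. By (7) at $s=|u|$ and Cauchy–Schwarz,

$$(\mathbb E\sinh u)^2=\big(\mathbb E(\sinh u-u)\big)^2\le\tfrac19\,\mathbb Eu^2\cdot S\le\frac S{18}. \tag{8}$$

The function $\sinh u$ is Lipschitz, and $|\nabla\sinh u|\le(\cosh u)|\nabla u|$ by the mean value theorem. Applying (4) to it,

$$S\le(\mathbb E\sinh u)^2+\tfrac12\,\mathbb E\cosh^2u\le\frac S{18}+\frac{1+S}2. \tag{9}$$

Thus $S\le9/8$. Since $e^{2|u|}\le2\cosh 2u=2+4\sinh^2u$, we obtain $\mathbb Ee^{2|u|}\le2+4S\le6.5$, which is (5).

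For general $f$, the truncations $f_n:=\max\{-n,\min\{f,n\}\}$ are bounded and $\rho$-Lipschitz. They converge to $f$ pointwise, and $\mathbb Ef_n\to\mathbb Ef$ by dominated convergence. Fatou's lemma therefore gives (5) for $f$, and Markov's inequality gives (6). ∎

Both hypotheses of Section 2 follow at once from (4) and (6).

**Corollary 8.** Suppose the law of $\delta$ satisfies the Poincaré inequality with constant $C$, and $g(x,\cdot)$ is $\rho$-Lipschitz for every $x\in\mathcal X$. Then Assumptions 1 and 2 hold with $h(t)=\min\{1,6.5e^{-\lambda_0t}\}$ and $M_v=C\rho^2$. Proposition 3 and Theorem 4 apply with the margin

$$\tau=\rho\sqrt{C/2}\,\ln(6.5/\epsilon).$$

**Remark 9.** The classical iteration also gives exponential integrability at every rate below $2/(\rho\sqrt C)$. This is not part of the theorem of SM, but the same use of Cauchy–Schwarz recovers it. Let $v:=(f-\mathbb Ef)/(\rho\sqrt C)$ with $f$ bounded, so that $\mathbb Ev^2\le1$. Applying (4) to the power $v^k$, a standard choice of test function, gives for $k\ge2$

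$$\mathbb Ev^{2k}\le\big(\mathbb E(v\cdot v^{k-1})\big)^2+k^2\,\mathbb Ev^{2k-2}\le(k^2+1)\,\mathbb Ev^{2k-2}.$$

As $\prod_{j\ge2}(1+j^{-2})\le e^{\pi^2/6-1}<2$, we get $\mathbb Ev^{2k}\le2(k!)^2$, and truncation extends this to unbounded $f$. Hence $\mathbb E\cosh\lambda v\le2\sum_{k\ge0}\lambda^{2k}/\binom{2k}{k}<\infty$ for $|\lambda|<2$.

## 5. CASE STUDY: THREE PROOFS AT THE SAME RATE

Normalize $C=\rho=1$ and $\mathbb Ef=0$. The theorem of SM then asks for rate $\sqrt2$ and prefactor $6.8$. All three proofs below use truncation and Markov's inequality, so we compare only the remaining steps.

**Iteration (Aida and Stroock (1994); Bobkov and Ledoux (1997)).** With $M(\lambda):=\mathbb Ee^{\lambda f}$, inequality (4) gives $M(\lambda)\le(1-\lambda^2/4)^{-1}M(\lambda/2)^2$ for $|\lambda|<2$. One iterates this, proves that $M(\lambda/2^k)^{2^k}\to1$, and obtains

$$M(\pm\sqrt2)\le\prod_{k\ge0}\Big(1-\tfrac12\,4^{-k}\Big)^{-2^k}\approx3.36.$$

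The two-sided prefactor is about $6.72$, which is presumably the origin of the constant in SM. To reach $6.8$, the product must be bounded to within about one percent. The closed form $M(\lambda)\le(2+\lambda)/(2-\lambda)$ for $0\le\lambda<2$ (Bobkov and Ledoux (1997), Proposition 4.1) gives only a prefactor of about $11.7$.

**Symmetrization (Huang and Tropp (2021)).** One first extends (4) to $\mu\otimes\mu$ and then applies it to $\sinh\big(\lambda(f(y)-f(y'))/2\big)$, which has mean zero. With Jensen's inequality this yields

$$\mathbb E\cosh\lambda f\le\frac{2+\lambda^2}{2-\lambda^2},\qquad |\lambda|<\sqrt2.$$

This gives the tail $6e^{-t}$, but no finite prefactor at rate $\sqrt2$.

**The present proof.** Inequality (4) is applied to $u$ and to $\sinh u$ on the original space. The elementary bound (7) and Cauchy–Schwarz turn the outcome into the linear inequality (9).

**Comparison.**

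| Proof | Test functions | Further ingredients | Prefactor at rate $\sqrt2$ |
|---|---|---|---|
| Iteration | infinitely many | limit of the iteration, estimate of an infinite product | about $6.72$ |
| Symmetrization | one, on $Y\times Y$ | tensorization, Jensen | none |
| Theorem 7 | two, on $Y$ | inequality (7), Cauchy–Schwarz | $6.5$ |

## 6. CONCLUSION

Under a Poincaré inequality, the tail bound of SM for Lipschitz functions follows from a single linear inequality for $\mathbb E\sinh^2u$. The proof keeps their hypotheses and their rate. It also lowers the prefactor to $6.5$, which we do not claim is optimal. The resulting margin can be used in their scenario program, where the Chebyshev sample bounds hold for decisions fixed independently of the samples.
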